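# A Universal Covert Attacker Against Unknown Supervisors of Stochastic Plants with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tai, Lin, Zhu and Su synthesize covert attackers from recorded observations of an unknown supervisor, and point to a gap between such attackers and insiders. We determine when the secrecy of a supervisor prevents covert attacks in the long run. We assume that the plant is stochastic, with known weights, and works in rounds separated by visible restarts. The supervisor may keep its memory across rounds, and the attacker may risk an alarm with probability $\varepsilon>0$.

We call the policy of a round *exposed* if it has no randomized decoy. We prove that a single attacker, with no recorded observations and no bound on the size of the supervisor, respects the risk bound against every safe supervisor. It inflicts damage with probability at least $1-\varepsilon$ against every finite-state supervisor that can always return to an exposed policy. Conversely, after the recorded period, no attacker that respects the risk bound exploits the other policies of a finite-state supervisor with probability more than $O(\varepsilon)$. Neither direction needs normality. If all controllable events are observable and attackable, the exposed policies are exactly those that an insider can exploit.

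For rounds of bounded length, exposure is decidable through an integer rank. In that case a secret key of $K$ bits protects an expected $O((K/\varepsilon)^k)$ rounds of rank $k\ge1$. For each $k$ there is a plant on which this is tight up to logarithmic factors, for small $\varepsilon$ and large $K$.

*Index terms:* discrete-event system, covert attack, unknown supervisor, active learning, moving target defense

## I. Introduction

A covert attacker tampers with the sensors and actuators of a supervised discrete-event system so that the plant is damaged before a monitor notices. Synthesis procedures are available for sensor attacks [4], [5], actuator attacks [6] and stochastic plants [7]. They take the supervisor as an input, so they describe insiders. Several defenses rely on what an outsider does not know, including supervisor obfuscation [8] and switching among supervisors [9].

The outsider's problem was posed in [3]. It was solved in [1], [2] under *normality*, which means that every controllable event is observable. The adversary holds a finite log of observations and must succeed against all safe supervisors consistent with it. The authors of [1] note that this leaves a gap to the insider, and they give two reasons why learning does not close it. No finite log certifies a learnt model, and even the exact observable model does not determine the supervisor. This leaves open how much protection the secrecy of the supervisor gives.

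We answer this question after three changes to the setting of [1]. Events have known probabilities, the plant restarts from time to time, and the attacker accepts an arbitrarily small probability of detection. The contributions are as follows.

- We identify exactly which policies of a finite-state supervisor an outsider can exploit when they recur. One attacker exploits all of them (Theorem IV.1), and no finite log helps against the others after the period it covers (Theorem IV.2). Normality is not assumed and commands are not eavesdropped.
- Under normality, the exploitable policies include all those that could be attacked from the exact observable model. If all controllable events are also attackable, they are exactly those that an insider can exploit (Theorem IV.3). The attacker also defeats some supervisors for which no log yields a successful attacker in the sense of [1].
- For rounds of bounded length the criterion is decidable (Theorem IV.4). A computable attacker then needs polynomially many rounds against any supervisor whose policies are all exploitable (Theorem IV.5). The protection given by a secret key can grow as any fixed power of its length, up to logarithmic factors (Theorem IV.7).

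Several ideas come from other fields. Taking an irreversible step at a random time is the idea of the Big Match [10] and of Drucker's prediction strategies [11]. Indistinguishable mixed actions are central to Coulomb's analysis of finite absorbing games with signals [12]. That analysis concerns the worst opponent, whereas we require safety against all opponents and success against each exploitable one. Enumerating finite-state opponents goes back to [13]. Repeatable safe experiments, and probes that unlock further probes, appear in [14], [15] for a fixed unknown parameter. Here the policy may change adversarially in every round.

Section II fixes notation and Section III describes the components. Section IV states and proves the results, and Section V concludes. One family of plants serves as a running example.

## II. Preliminaries

The alphabet is partitioned as $\Sigma=\Sigma_c\dot\cup\Sigma_{uc}=\Sigma_o\dot\cup\Sigma_{uo}$ into controllable and uncontrollable events, and into observable and unobservable events. A *command* is a subset of $\Sigma$ containing $\Sigma_{uc}$, and $\Gamma$ is the set of commands. For a compact metrizable space $X$, let $\Delta(X)$ be the compact space of probability measures on $X$ with the weak topology. A point is identified with its point mass.

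We use two standard facts.

*Change of measure.* Let $\mathbb P$ and $\mathbb P'$ be two laws for a sequence of experiments with countably many outcomes, the experiments being chosen by the same rule under both. Let $\Lambda_t$ be the product, over the first $t$ outcomes, of their conditional probability under $\mathbb P'$ divided by that under $\mathbb P$. If $\varphi\ge0$ depends on what precedes outcome $t+1$, then $\mathbb E[\Lambda_t\varphi]\le\mathbb E'[\varphi]$. Equality holds if $\varphi$ vanishes where $\Lambda_t=\infty$.

*Minimax theorem* [16]. A zero-sum game with compact metrizable sets of pure strategies and a jointly continuous payoff has a value and optimal mixed strategies.

## III. Component Models Under Sensor-Actuator Attack

### A. Plant with restarts

The plant is a finite automaton $G=(Q,\Sigma,\xi,q^{init})$ with a set $Q_d\not\ni q^{init}$ of deadlocked bad states. The attackable sensor events form a set $\Sigma_{s,a}\subseteq\Sigma_o$, and the attackable actuator events a set $\Sigma_{c,a}\subseteq\Sigma_c$. Every transition has a positive rational weight. The next event is drawn among the defined and enabled ones, in proportion to their weights. The adversary knows all these data.

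The following is assumed throughout.

*Assumption III.1 (Restarts).* There is an event $end\in(\Sigma_{uc}\cap\Sigma_o)-\Sigma_{s,a}$ whose transitions all lead to $q^{init}$. From every state outside $Q_d$, some string of uncontrollable events either finishes with $end$ or reaches $Q_d$.

Any plant acquires this property when an $end$ transition is added at each state outside $Q_d$. The occurrences of $end$ divide a run into *rounds*. Uncontrollable events are always enabled, so the length of a round has a geometric tail, uniformly over all supervisors and attackers. We say that $G$ has *bounded rounds* if every cycle of $G$ contains $end$.

### B. Unknown supervisor

A *policy* is a map $x:(\Sigma_o-\{end\})^*\to\Gamma$ that gives the commands of one round. Its *observable model* $O_x$ is the prefix-closed set of observable strings that an unattacked round can produce, including the final $end$. A policy is *safe* if an unattacked round cannot reach $Q_d$.

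The set $X$ of safe policies is assumed nonempty, so it contains the policy that always issues $\Sigma_{uc}$. It is closed in the product topology, hence compact and metrizable.

A *supervisor* selects a policy in $X$ for each round, as a function of the strings delivered to it in earlier rounds. All supervisors are therefore safe. A *finite-state supervisor* is a safe supervisor automaton as in [1]. It need not reset at $end$, and its policy is determined by the state in which it begins the round. After a history that cannot occur without attack, we let it issue $\Sigma_{uc}$.

A *log* is a finite set of observable strings of the unattacked closed loop, starting from its initial state. A supervisor is *consistent* with a log if its closed loop can produce these strings.

### C. Sensor-actuator attacker

The attacker sees the events in $\Sigma_o$, but not the commands. A *tactic* is a deterministic attack on one round. As a function of the observable events executed so far in the round, it decides two things.

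- An event in $\Sigma_{s,a}$ is either deleted or delivered as some event of $\Sigma_{s,a}$. The other observable events are delivered unchanged.
- Each event in $\Sigma_{c,a}$ is enabled, disabled, or left as commanded.

As in [1], after a deletion only uncontrollable events can occur until the next delivery. The *passive* tactic $a^0$ changes nothing. An *attacker* chooses the tactic of each round, possibly at random, from the earlier tactics and outcomes.

The monitor raises an *alarm* when the string delivered in the current round leaves $O_x$. *Damage* occurs when the plant enters $Q_d$. As in [1], damage takes priority when one event causes both. Either of them stops the run. A round that reaches $end$ with neither is *clean*.

The *outcome* of a round is the executed observable string, with a label clean, alarm or damage. For a tactic $a$ and a policy $x$, we write

- $m(a,x)$ for the law of the outcome,
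- $f(a,x)$ for the probability of alarm,
- $d(a,x)$ for the probability of damage.

These extend by integration to mixtures $z\in\Delta(X)$. Note that $f(a^0,z)=0$. The probability of one outcome depends on finitely many commands. By the uniform tail bound, $z\mapsto m(a,z)$ is therefore continuous in total variation.

**Example III.1.** For $k\ge1$, the plant $G_k$ has unit weights and the transitions

$$
\begin{aligned}
&q^{init}\xrightarrow{u_i}s_i\xrightarrow{end}q^{init}\quad(0\le i\le k), && s_k\xrightarrow{go}bad,\\
&s_i\xrightarrow{\sigma_{i+1}}ok\quad(0\le i<k), && ok\xrightarrow{end}q^{init},\\
&s_i\xrightarrow{\sigma_i}noisy\quad(1\le i\le k), && noisy\xrightarrow{leak}ok.
\end{aligned}
$$

All events are observable. The controllable ones are $go$ and the $\sigma_i$. The set $\Sigma_{s,a}$ consists of the $u_i$ and the $\sigma_i$, and $\Sigma_{c,a}=\varnothing$.

For $b\in\{0,1\}^k$, the policy $x_b$ responds to the string $u_0$ by enabling $go$ and those $\sigma_i$ with $b_i=1$. Its other commands are $\Sigma_{uc}$. Every $x_b$ is safe. Write $x_0$ for the policy with $b=0$.

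For $i\ge1$, an *$i$-swap* is a round in which $u_i$ is delivered as $u_0$. Under the policies $x_b$:

1. Damage requires a $k$-swap.
2. If $b_i=1$, an $i$-swap raises an alarm with probability at least $1/3$, because $\sigma_i$ is followed by $leak$.
3. For $i\ge2$, the bit $b_i$ affects only $(i-1)$-swaps and $i$-swaps.

## IV. Synthesis of a Universal Covert Attacker Against Unknown Supervisors

*Definition IV.1 (Covertness).* Let $0<\varepsilon<1$. An attacker is *$\varepsilon$-covert* if, against every supervisor, the probability that it ever raises an alarm is at most $\varepsilon$.

**Problem 1.** Which policies of an unknown finite-state supervisor can $\varepsilon$-covert attackers exploit for arbitrarily small $\varepsilon$? Can one attacker exploit all of them, and how many rounds does it need?

The answer uses the quantity

$$
g_x(a,z)=1-\sum_{y\text{ clean}}\sqrt{m(a,x)(y)\,m(a,z)(y)}.
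$$

It lies in $[0,1]$ and is continuous in $z$. It vanishes exactly when $m(a,z)=m(a,x)$ and the round is surely clean. Thus it measures how likely $a$ is to stop the run or to tell $z$ from $x$.

*Definition IV.2 (Decoy).* A mixture $z\in\Delta(X)$ is a *decoy* for $x$, with constant $c>0$, if

$$
f(a,z)\ge c\,g_x(a,z)\quad\text{for every tactic }a.
$$

A policy is *shielded* if it has a decoy, and *exposed* otherwise. A round is shielded or exposed according to its policy.

### A. Main idea

If $x$ has a decoy, the attacker must allow for a supervisor that draws its policy from the decoy afresh in every round. Any progress against $x$ then carries a proportional risk against that supervisor.

If $x$ has no decoy, every random imitation of $x$ can be stopped or unmasked at negligible risk. The minimax theorem turns these separate answers into one finite randomized *trial*. The trial is nearly safe against everything and almost surely stops the run when the policy is $x$. Trials can be run for all candidate supervisors with summable risks, so a learnt model never has to be certified.

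### B. Solution methodology

**Step 1: Construction of a trial**

An *opponent* is a possibly random rule that picks each policy in $X$ from the tactics and outcomes of earlier rounds.

*Lemma IV.1:* Let $x$ be exposed and $0<\eta<1$. There are $N$ and an $N$-round attacker with the following properties.

(i) Its alarm probability is at most $\eta$ against every opponent.

(ii) If every policy is $x$, then all $N$ rounds are clean with probability at most $\eta$.

*Proof:* Put $\alpha=\eta/5$ and $\gamma=\alpha^{3/2}$. No $z$ is a decoy with constant $\gamma$, so the open sets $\{z: f(a,z)<\gamma g_x(a,z)\}$ cover $\Delta(X)$. Take a finite subcover, indexed by a set $B\ni a^0$ of tactics. The continuous function $\max_{a\in B}(\gamma g_x(a,z)-f(a,z))$ has a positive minimum. Hence there are $\delta>0$ and tactics $a(z)\in B$ with

$$
f(a(z),z)\le\gamma\,g_x(a(z),z),\qquad g_x(a(z),z)\ge\delta
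$$

for all $z$. Choose $n$ with $(1-\delta)^n\le\gamma$, and let $N=2n$.

We first answer a known random opponent. Let $z_t$ be the conditional law of its policy in round $t$, given the history. Let $\mathbb P$ refer to the constant policy $x$ and $\mathbb P'$ to the opponent, with likelihood ratio $\Lambda_t$. The attacker plays $a(z_t)$ until $\Lambda$ first leaves $[\alpha,1/\alpha]$. After an upward exit it is passive. After a downward exit it always plays $a(x)$.

Let $I_t$ indicate that the first $t$ rounds are clean and no exit has occurred. Write $g_t=g_x(a(z_t),z_t)$. By the definition of $g_x$,

$$
\mathbb E\big[I_t\sqrt{\Lambda_t}\big]\le\mathbb E\big[I_{t-1}\sqrt{\Lambda_{t-1}}\,(1-g_t)\big].
$$

Iterating this inequality, and also summing it, gives

$$
\mathbb E\big[I_n\sqrt{\Lambda_n}\big]\le\gamma,\qquad \sum_{t\le N}\mathbb E\big[I_{t-1}\sqrt{\Lambda_{t-1}}\,g_t\big]\le1. \tag{1}
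$$

Under $\mathbb P'$, an alarm before the exit has probability at most

$$
\gamma\sum_t\mathbb E[I_{t-1}\Lambda_{t-1}g_t]\le\gamma\alpha^{-1/2}=\alpha.
$$

A downward exit has $\mathbb P'$-probability at most $\alpha$, by change of measure. No alarm follows an upward exit. So $\mathbb P'(\text{alarm})\le2\alpha$.

Under $\mathbb P$, an upward exit has probability at most $\alpha$, and (1) gives $\mathbb P(I_n=1)\le\alpha$. After a downward exit within $n$ rounds, at least $n$ rounds remain. Each is clean with probability $1-g_x(a(x),x)\le1-\delta$, so all of them are clean with probability at most $\gamma\le\alpha$. Therefore

$$
\mathbb P(N\text{ clean rounds})+\mathbb P'(\text{alarm})\le5\alpha=\eta. \tag{2}
$$

Now regard the left side of (2) as the payoff of a zero-sum game. The histories with tactics in $B$ form a countable set. Pure strategies map this set to $B$ for the attacker, and to $X$ for the opponent. Both strategy spaces are compact and metrizable. By the uniform tail bound, the payoff is a uniform limit of functions of finitely many choices of tactics and commands, so it is continuous.

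Every mixed strategy of the opponent has an answer satisfying (2). By the minimax theorem, one mixed attacker satisfies (2) against all opponents. This gives (i) and (ii). ∎

**Step 2: Construction of the attacker $U_\varepsilon$**

**Procedure 1:**

1. List all triples $(S,s,i)$ in which $S$ is a finite-state supervisor, $s$ is a state where $S$ can begin a round with an exposed policy, and $i\in\mathbb N$.
2. Give the $j$-th triple, for $j\ge1$, an independent trial from Lemma IV.1 for that policy, with $\eta_j=\varepsilon2^{-j}$.
3. Call a trial *ready* if it is unfinished and its automaton $S$, run on everything delivered so far, is in its state $s$.
4. Toss a fair coin before each round. On heads, the first ready trial plays its next round. On tails, or if no trial is ready, be passive.

*Theorem IV.1:* The attacker $U_\varepsilon$ of Procedure 1 is $\varepsilon$-covert. Against every finite-state supervisor $S$:

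(a) Almost surely, only finitely many exposed rounds are played.

(b) Suppose that unattacked operation can lead to an exposed round from every state in which $S$ can begin a round. Then damage occurs with probability at least $1-\varepsilon$.

*Proof:* Consider only the rounds given to trial $j$. The policy in each of them depends on the earlier tactics and outcomes of this trial, and on randomness independent of the trial. So the rest of the system acts as an opponent. If the trial is never completed, we complete it with arbitrary policies, which cannot lower its alarm probability. By Lemma IV.1(i), the total alarm probability is at most $\sum_j\eta_j\le\varepsilon$.

(a) Fix a state $s$ of $S$ with an exposed policy, and suppose that infinitely many rounds begin in $s$. Almost surely, infinitely many of them come with heads. The trials that precede a given trial use finitely many rounds in total. Hence every trial $(S,s,i)$ is completed, and all its rounds are clean and use the policy of $s$.

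By Lemma IV.1(ii), this has probability at most $\eta_j$ for arbitrarily large $j$, so it has probability zero. There are finitely many states $s$.

(b) Let $S$ have $n$ states. From the start of any round, a sequence of tails and suitable plant events leads to an exposed round within $n$ rounds. Its probability is bounded below by a positive constant. An endless run therefore almost surely contains infinitely many exposed rounds. By (a), the run stops almost surely, and it stops by an alarm with probability at most $\varepsilon$. ∎

**Step 3: Optimality**

*Theorem IV.2:* Let $S$ be a finite-state supervisor, and let $c>0$ be a common decoy constant for its finitely many shielded policies. Let $O$ be a log of $S$ that lies within the first $t_0\ge0$ rounds. Suppose that an attacker has alarm probability at most $\varepsilon\ge0$ against every finite-state supervisor consistent with $O$.

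Then, against $S$, the probability of damage in a shielded round after round $t_0$ is at most $16\varepsilon/c$.

*Proof:* Fix $T>t_0$, and let $z_x$ be the decoy of $x$. Call round $t$ *replaced* if $t_0<t\le T$ and the policy $x_t$ selected by $S$ is one of these shielded policies. Define a random supervisor that uses an independent sample from $z_{x_t}$ in each replaced round, and follows $S$ otherwise. All samples can be drawn in advance. Let $\mathbb P$ refer to $S$ and $\mathbb P'$ to this supervisor.

Take any realization, and make it issue $\Sigma_{uc}$ forever once more than $H$ events have been delivered. The result is safe and finite-state, and it is consistent with $O$ for large $H$. Alarms within the first $H$ events are unaffected. Letting $H\to\infty$ and averaging gives $\mathbb P'(\text{alarm})\le\varepsilon$.

Let $\Lambda_t$ be the likelihood ratio, except that it is set to $0$ after a replaced round that is not clean. It changes only in replaced rounds, and is held constant after the run stops. Let $\tau$ be the first $t$ with $\Lambda_t<1/4$, or $T$ if there is none.

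Let $J_t$ indicate that $t\le\tau$ and that round $t$ is played and replaced. When $J_t=1$, we have $\sqrt{\Lambda_{t-1}}\le2\Lambda_{t-1}$. Hence

$$
\begin{aligned}
1-\mathbb E\sqrt{\Lambda_\tau}
&=\sum_t\mathbb E\big[J_t\sqrt{\Lambda_{t-1}}\,g_{x_t}(a_t,z_{x_t})\big]\\
&\le\frac2c\sum_t\mathbb E\big[J_t\Lambda_{t-1}f(a_t,z_{x_t})\big]
\le\frac2c\,\mathbb P'(\text{alarm})\le\frac{2\varepsilon}c.
\end{aligned}
$$

Since $\mathbb E\Lambda_\tau\le1$, it follows that $\mathbb E(1-\sqrt{\Lambda_\tau})^2\le4\varepsilon/c$. Markov's inequality gives $\mathbb P(\Lambda_\tau<1/4)\le16\varepsilon/c$. Damage in a replaced round forces $\Lambda_\tau<1/4$. Let $T\to\infty$. ∎

Call $S$ *reversible* if the states in which it can begin a round are mutually reachable in unattacked operation. For such $S$ the two theorems give a dichotomy. Either $U_\varepsilon$ inflicts damage with probability at least $1-\varepsilon$ for every $\varepsilon$, or every $\varepsilon$-covert attacker does so with probability $O(\varepsilon)$.

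### C. The gap under normality

Under normality, a mixture can imitate a policy only if almost all its components do.

*Lemma IV.2:* Let $\Sigma_c\subseteq\Sigma_o$ and $f(a,x)=0$.

(i) If $m(a,z)=m(a,x)$, then $m(a,x')=m(a,x)$ for $z$-almost every $x'$.

(ii) If $m(a,x')$ and $m(a,x)$ have the same support, they are equal.

*Proof:* Consider the observable strings $v$ after which a round under $(a,x)$ can still be in progress. Let $Q_v$ be the set of plant states that can then be occupied. Let $E_{x'}(v)$ be the set of controllable events that are enabled after $v$ under $(a,x')$ and are defined somewhere in $Q_v$. If $f(a,x')=0$ and $E_{x'}=E_x$, then $m(a,x')=m(a,x)$.

(i) There are countably many outcomes. So almost every $x'$ produces only outcomes that are possible under $x$, and in particular no alarm. We show by induction on $|v|$ that $E_{x'}(v)=E_x(v)$ for almost every $x'$.

By the induction hypothesis, every plant string that has just completed the observation $v$ is equally likely under $x'$ and $x$. Unobservable events are uncontrollable, so every state of $Q_v$ is possible under both. If $\sigma\in E_{x'}(v)$, then $v\sigma$ can be observed under $x'$, hence under $x$. Thus $E_{x'}(v)\subseteq E_x(v)$.

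Let $F$ be the set of outcomes in which $v$ is observed and the next observed event, if any, is uncontrollable. Its probability is a sum over paths, cut at the next observation or at damage, that use only uncontrollable events after $v$. Disabling controllable events after $v$ cannot make such a path less likely. It makes the path strictly more likely if the path visits a state of $Q_v$ where a newly disabled event is defined. Assumption III.1 provides such a path through every non-bad state of $Q_v$.

Hence $m(a,x')(F)\ge m(a,x)(F)$, strictly if $E_{x'}(v)\ne E_x(v)$. The $z$-average of the left side equals the right side, which completes the induction.

(ii) With equal supports, the inclusion in the same induction holds in both directions. ∎

*Theorem IV.3:* Let $\Sigma_c\subseteq\Sigma_o$.

(a) If some tactic $a$ has $d(a,x)>0$, and $f(a,x')=0$ for all $x'\in X$ with $O_{x'}=O_x$, then $x$ is exposed.

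(b) If also $\Sigma_{c,a}=\Sigma_c$, then $x$ is exposed if and only if, for every $\gamma>0$, some tactic satisfies $f(a,x)<\gamma\,d(a,x)$.

*Proof:* Suppose that $z$ is a decoy for $x$, with constant $c$. Since $f(a^0,z)=0$, we have $m(a^0,z)=m(a^0,x)$. By Lemma IV.2, $O_{x'}=O_x$ for $z$-almost every $x'$.

(a) It follows that $f(a,z)=0$. Then $g_x(a,z)=0$, contradicting $d(a,x)>0$.

(b) Given $a$, let $a'$ make the same sensor attacks and force every controllable event to the status it has under $(a,x)$. Under $a'$, a policy affects the outcome only through its observable model. So $m(a',z)=m(a',x)=m(a,x)$. The decoy inequality for $a'$ gives $f(a,x)\ge c\,d(a,x)$, for every $a$.

Conversely, $g_x(a,x)=f(a,x)+d(a,x)$. So if some $\gamma>0$ satisfies $f(a,x)\ge\gamma\,d(a,x)$ for all $a$, then $x$ is its own decoy. ∎

The condition in (b) describes an insider, and it holds whenever $x$ admits a covert damage-reachable tactic. If it fails for every policy of $S$, even an insider inflicts damage with at most a constant times its alarm probability. Hence, under the hypotheses of (b), $U_\varepsilon$ defeats every reversible supervisor that an insider can defeat with arbitrarily small risk. The water tank of [1], once given weights and restarts, satisfies these hypotheses.

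**Example IV.1.** Normality alone does not close the gap. Remove the transition $s_0\xrightarrow{\sigma_1}ok$ from $G_1$. An insider attacks $x_0$ without risk by a 1-swap. However, $x_1$ is a decoy for $x_0$. A tactic that makes a 1-swap has $f(a,x_1)\ge1/6$, and every other tactic has $g_{x_0}(a,x_1)=f(a,x_1)$.

### D. Decidability and delay for bounded rounds

For the rest of Section IV, $G$ has bounded rounds. Only finitely many strings matter, so we may treat policies, tactics and outcomes as finite sets. The positive constants $c$ and $C$ may change from line to line. They depend only on the data of Section III-A and on the integer $k$ below.

For a policy $x$, put $Z_0(x)=\Delta(X)$ and

$$
\begin{aligned}
B_j(x)&=\{a: f(a,z)=0\text{ for all }z\in Z_j(x)\},\\
Z_{j+1}(x)&=\{z: m(a,z)=m(a,x)\text{ for all }a\in B_j(x)\}.
\end{aligned}
$$

The tactics in $B_j(x)$ are the probes that are harmless once the earlier probes have confirmed $x$. By induction, the polytopes $Z_j(x)$ decrease and contain $x$, while the sets $B_j(x)$ increase and contain $a^0$. Another induction gives

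$$
x'\in Z_j(x)\ \Longrightarrow\ Z_i(x')=Z_i(x)\text{ and }B_i(x')=B_i(x)\text{ for all }i\le j. \tag{3}
$$

*Definition IV.3 (Rank).* The *rank* $r(x)$ is the least $j$ such that $d(a,x)>0$ for some $a\in B_j(x)$. It is $\infty$ if there is no such $j$.

*Theorem IV.4:* With bounded rounds, $x$ is exposed if and only if $r(x)<\infty$. The rank is computable. Under normality it does not depend on the weights.

*Proof:* Let $z$ be a decoy. If $z\in Z_j(x)$ and $a\in B_j(x)$, then $f(a,z)=0$, so $m(a,z)=m(a,x)$ and $d(a,x)=0$. By induction, $z$ lies in every $Z_j(x)$ and $r(x)=\infty$.

Conversely, let $r(x)=\infty$. The two sequences stabilize at some $B$ and $Z$. Let $z$ be the average of the vertices of $Z$. Then $g_x(a,z)=0$ for $a\in B$, and $f(a,z)>0$ for each of the finitely many other tactics. So $z$ is a decoy.

Each step of the recursion is a finite set of linear programs. Under normality, Lemma IV.2 describes $Z_{j+1}(x)$ as the mixtures of those policies that have the same possible outcomes as $x$ under every tactic in $B_j(x)$. This description does not involve the weights. ∎

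**Example IV.2.** In $G_k$ we have $r(x_0)=k$. The passive tactic shows that mixtures in $Z_1(x_0)$ disable $\sigma_1$ after $u_0$. Suppose that those in $Z_i(x_0)$ disable $\sigma_i$ after $u_0$. Then $B_i(x_0)$ contains the tactic that makes an $i$-swap, deletes a following $\sigma_{i+1}$, and is otherwise passive. For $i<k$, this forces mixtures in $Z_{i+1}(x_0)$ to disable $\sigma_{i+1}$ after $u_0$. For $i=k$, the tactic can cause damage.

For the lower bound, let $x^i$ be the policy $x_b$ whose only nonzero bit is $b_i$. If $x^i\in Z_j(x_0)$ for all $i>j$, then no tactic in $B_j(x_0)$ makes an $i$-swap with $i>j$. Hence $x^i\in Z_{j+1}(x_0)$ for all $i>j+1$. By induction, no tactic in $B_{k-1}(x_0)$ makes a $k$-swap.

For $k\ge2$, no log constrains $b_k$ in any round. So no log allows a surely covert attack on the supervisor that always uses $x_0$. Nevertheless, $U_\varepsilon$ defeats it.

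Procedure 1 is not constructive and gives no time bound. For bounded rounds both defects can be removed. A supervisor with a secret key of $K$ bits is modelled as an unknown member of a known family of size $2^K$.

*Theorem IV.5:* Let $G$ have bounded rounds, let $k\ge1$ and let $0<\varepsilon<1$.

(a) For every family of at most $2^K$ supervisors, with $K\ge1$, there is an attacker whose alarm probability against each member is at most $\varepsilon$. Against each member, the expected number of played rounds of rank at most $k$ is at most $C(K/\varepsilon)^k$.

(b) Put $\kappa=3\cdot2^k-2$. There is a computable $\varepsilon$-covert attacker with the following property. Against every supervisor with $n\ge2$ states and for every $T$, the expected number of played rounds of rank at most $k$ among the first $T$ is at most

$$
C\big((n\log n)^\kappa+T^{1-1/(2\kappa)}/\varepsilon\big).
$$

In particular, take $k$ at least as large as every finite rank, and suppose that all policies of the supervisor are exposed. Dividing the bound in (b) by $T$ bounds the probability that $T$ rounds are played. So damage occurs with probability at least $1-2\varepsilon$ within a number of rounds polynomial in $n/\varepsilon$.

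*Proof:* Both attackers guess the current policy and probe according to the guess.

*Guessing.* Take a family of at most $2^K$ supervisors containing the true one, $S^*$. The attacker knows what was delivered, so it knows the policy $x_t^S$ that each member $S$ would use in round $t$. Write $x_t=x_t^{S^*}$. Using square roots of likelihoods, as in [17], give $S$ the weight

$$
w(S)=\prod_{u<t}\sqrt{m(a_u,x_u^S)(y_u)},
$$

where $a_u$ and $y_u$ are the earlier tactics and outcomes. The guess $\hat x_t$ is a policy of largest total weight. Call round $t$ a *surprise* if $m(a_t,\hat x_t)\ne m(a_t,x_t)$.

The potential $\Phi=\sum_Sw(S)/w(S^*)$ starts at no more than $2^K$ and is always at least $1$. Given the past and $a_t$, the term of $S$ is multiplied in expectation by

$$
\sum_y\sqrt{m(a_t,x_t^S)(y)\,m(a_t,x_t)(y)}\le1.
$$

Here the update is also made in a round that stops the run. In a surprise, this factor is at most $1-c$ for terms carrying at least a fraction $1/|X|$ of $\Phi$. By Jensen's inequality, $\ln\Phi$ never rises in expectation, and it falls by a constant in each surprise. So the expected number of surprises is at most $CK$.

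*Probing.* In an *active* round, the attacker selects level $j\in\{0,\dots,k\}$ with probability $\pi_j$ and plays a uniformly random tactic from $B_j(\hat x_t)$. With the remaining probability it is passive.

Let $D_t$ be the largest $j\le k$ with $x_t\in Z_j(\hat x_t)$. Levels up to $D_t$ raise no alarm. Let $M_j$ be the expected number of active rounds with $D_t=j$. Let $M$ be the expected number of active rounds with $D_t=k$ and $r(x_t)\le k$.

If $D_t=j<k$, some tactic in $B_j(\hat x_t)$ produces a surprise. If $D_t=k$ and $r(x_t)\le k$, then by (3) some tactic in $B_k(\hat x_t)$ can cause damage, and damage happens at most once. Therefore

$$
\pi_jM_j\le CK\quad(j<k),\qquad \pi_kM\le C. \tag{4}
$$

*Part (a).* Let all rounds be active, with $\pi_j=\lambda^j/2$ and $\lambda\le1/2$. By (4), the alarm probability is at most $\sum_{j<k}2\lambda\pi_jM_j\le C\lambda K$, where we may assume $C\ge2$. Take $\lambda=\varepsilon/(CK)$. Since $K\le1/\lambda$, the required count is at most $M+\sum_{j<k}M_j\le C\lambda^{-k}$.

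*Part (b), construction.* The attacker must now be safe against supervisors outside its family too. It achieves this by using each level to estimate the risk of the next.

For $1\le j\le k$, the linear function $\sum_{b\in B_j(x)}f(b,z)$ has maximum $0$ on $Z_j(x)$. By linear programming duality there are multipliers $\mu(a,y)$ such that, for all $x'\in X$,

$$
\sum_{b\in B_j(x)}f(b,x')\le R_{x,j}(x'):=\sum_{a\in B_{j-1}(x)}\sum_y\mu(a,y)\big(m(a,x')(y)-m(a,x)(y)\big). \tag{5}
$$

Note that $R_{x,j}(x')=0$ for $x'\in Z_j(x)$. Define the score

$$
\ell_{x,j}(a,y)=|B_{j-1}(x)|\Big(\mu(a,y)-\sum_{y'}\mu(a,y')\,m(a,x)(y')\Big).
$$

Its mean is $R_{x,j}(x')$ when $a$ is uniform in $B_{j-1}(x)$ and the policy is $x'$. Let $L$ bound the absolute values of all scores.

**Procedure 2:** List the finite-state supervisors by number of states. Run phases $p=1,2,\dots$ as follows.

1. Put $\theta=2^p$, $n_k=\theta$ and $n_{j-1}=\theta^2n_j^2$. The phase lasts $n_0=\theta^\kappa$ rounds.
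2. Put $\pi_j=n_j/(2n_0)$, so that $\pi_j/\pi_{j-1}\le\theta^{-3}$. Guess with fresh weights among the first $2^\theta$ supervisors.
3. Open an account $V=0$ with budget $\eta_p=\varepsilon/(p(p+1))$. A round is active if $V+L\theta^{-3}\le\eta_p$. Otherwise the attacker is passive and $V$ is unchanged.
4. After an active round at level $j-1<k$, add $(\pi_j/\pi_{j-1})\,\ell_{\hat x_t,j}(a_t,y_t)$ to $V$.

The procedure is computable, since we may take $\varepsilon$ rational.

*Part (b), covertness.* In an active round, the conditional mean increment of $V$ is $\sum_{j\ge1}\pi_jR_{\hat x_t,j}(x_t)$. The update is again also made in a round that stops the run. By (5), this mean is at least the conditional probability of an alarm, whatever the supervisor is. Since $V\le\eta_p$ always, an alarm occurs in phase $p$ with probability at most $\eta_p$. These budgets sum to $\varepsilon$.

*Part (b), progress.* A supervisor with $n$ states belongs to the family once $\theta\ge Cn\log n$. The earlier phases have total length at most $C(n\log n)^\kappa$. In each later phase, (4) holds with $K=\theta$.

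The conditional mean increment of $V$ is nonnegative. It is zero if $D_t=k$, and at most $2L\pi_{j+1}$ if $D_t=j<k$. By (4), the sum of these means over the phase has expectation at most $C\theta^{-2}$. The rest of $V$ is a martingale with variance at most

$$
n_0\sum_{j=1}^k\pi_{j-1}\Big(\frac{L\pi_j}{\pi_{j-1}}\Big)^2=\frac{L^2}2\sum_{j=1}^k\frac{n_j^2}{n_{j-1}}\le C\theta^{-2}.
$$

So the final account satisfies $\mathbb E|V|\le C/\theta$. If some round is inactive, the final account has $V+L\theta^{-3}>\eta_p$. By Markov's inequality, this has probability at most $C/(\theta\eta_p)$.

The expected number of rounds of rank at most $k$ in the phase is thus at most

$$
\frac{Cn_0}{\theta\eta_p}+M+\sum_{j<k}M_j\le\frac{Cp^2\theta^{\kappa-1}}\varepsilon\le\frac{C\theta^{\kappa-1/2}}\varepsilon.
$$

Every phase that meets the first $T$ rounds has $\theta^\kappa\le2^\kappa T$. Summing the geometric series proves (b). ∎

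### E. Lower bounds on the delay

The rank limits every attacker, on every plant with bounded rounds.

*Theorem IV.6:* Assume bounded rounds, and let $S$, $O$, $t_0$ and the attacker be as in Theorem IV.2. For $k\ge1$, the probability of damage in a round of rank at least $k$, among rounds $t_0+1,\dots,t_0+T$, is at most $C\varepsilon T^{1/k}$.

*Proof:* Let $N_i$ count those of the $T$ rounds whose tactic lies outside $B_{i-1}(x_t)$, where $B_{-1}=\varnothing$. Put $n_i=T^{1-i/k}$. Always $N_0\le n_0$, and the event in question implies $N_k\ge1=n_k$. So it implies, for some $i<k$, the event

$$
F_i=\{N_i\le n_i,\ N_{i+1}\ge n_{i+1}\}.
$$

Fix $i$. In each of the $T$ rounds, independently with probability $p=1/(2n_i)$, replace $x_t$ by a sample from the average of the vertices of $Z_i(x_t)$. As in the proof of Theorem IV.2, the alarm probability against this random supervisor is at most $\varepsilon$.

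A tactic in $B_{i-1}(x_t)$ leaves the likelihood ratio unchanged, and any other tactic multiplies it by at least $1-p$. So the ratio stays at least $1/2$ while at most $n_i$ other tactics have been used. A tactic outside $B_i(x_t)$ raises an alarm against the random supervisor with probability at least $cp$. Change of measure gives

$$
\varepsilon\ge\tfrac12\,cp\,n_{i+1}\,\mathbb P(F_i),
$$

that is, $\mathbb P(F_i)\le4\varepsilon T^{1/k}/c$. Sum over $i$. ∎

Thus exploiting rank $k$ with constant probability takes $\Omega(\varepsilon^{-k})$ rounds. With $\varepsilon=0$, only rank $0$ can be exploited after the log has run out. The positive risk in Theorem IV.1 is therefore necessary.

Finally, the exponent in Theorem IV.5(a) cannot be lowered, even under full observation.

*Theorem IV.7:* For every $k\ge1$ there are $\varepsilon_0>0$ and $C$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $K\ge C\log(1/\varepsilon)$. The plant $G_k$ has a family of at most $2^K$ finite-state supervisors with this property. If an attacker has alarm probability at most $\varepsilon$ against every member, then against some member the expected number of rounds played with the rank-$k$ policy $x_0$ is at least

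$$
\Big(\frac K{C\varepsilon\log(K/\varepsilon)}\Big)^k.
$$

*Proof:* *The family.* Let $\beta$, $h\ge1$ and $\rho$ be integer powers of two with

$$
\frac1{64k}<\beta\le\frac1{32k},\qquad 48\varepsilon\le\frac{\beta h}{2\rho}<96\varepsilon.
$$

For small $\varepsilon_0$ we have $\rho\ge2$. Put $n_i=\rho^{k-i}$ and $N=n_0$. For $1\le i\le k$, put $p_i=\beta h/(2n_{i-1})$. Then $p_in_i\ge48\varepsilon$ and $\sum_ip_i<192\varepsilon\le1/8$.

Identify $1,\dots,N$ with distinct elements of the field with $2N/\beta$ elements. Fix subsets $W_i$ of this field with density $p_i$. A key consists of $k$ polynomials $\phi_i$ of degree less than $2h$. In round $t\le N$ the supervisor uses $x_{b(t)}$, where $b_i(t)=1$ if and only if $\phi_i(t)\in W_i$. Afterwards it uses $x_0$.

A key has $2hk\log_2(2N/\beta)\le Ch\log(h/\varepsilon)$ bits. Choose the largest $h$ for which it has at most $K$ bits, so that $h\ge K/(C\log(K/\varepsilon))$. For a uniform key, the sequences $b_1,\dots,b_k$ are independent, and each $b_i$ is $2h$-wise independent with mean $p_i$. We compare this *keyed* process with the *ideal* one, in which all bits are independent.

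*Comparison.* Say that $b_1(t)$ is *read* in every round, and that $b_i(t)$, for $i\ge2$, is read in $(i-1)$-swaps and $i$-swaps. By Example III.1, the run depends only on the bits read. Cut the run after the first round in which one of the following happens:

- there is an alarm or damage;
- the number of $i$-swaps reaches $n_i$, for some $i\ge1$;
- the number of ones read from some $b_i$ reaches $h$;
- round $N$ is completed.

Then at most $2n_{i-1}$ values of $b_i$ are read, and at most $h$ of them are ones.

Fix such a pattern of values, with $v$ zeros, so that $vp_i\le\beta h$. Its ones are equally likely in both processes. Given the ones, the other bits are $h$-wise independent in the keyed process.

We apply truncated inclusion-exclusion, as in [18]. In both processes, the conditional probability of the $v$ zeros lies between the same partial sums, of orders $h-1$ and $h$. These differ by $\binom vhp_i^h\le(e\beta)^h$. The ideal probability is $(1-p_i)^v\ge e^{-2\beta h}$, so the relative error is at most $(\beta e^{1+2\beta})^h\le3\beta$.

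Once the randomness of the plant and the attacker is fixed, the cut run is a decision tree on the bits. Since $(1-3\beta)^k\ge1/2$, every event of the cut run has keyed probability at least half its ideal probability.

*The ideal process.* By the comparison, the cut run has an alarm with ideal probability at most $2\varepsilon$. A swap is decided independently of the bits of its round, so each $i$-swap raises an alarm with probability at least $p_i/3$. Hence

$$
2\varepsilon\ge\sum_i\frac{p_in_i}3\,\mathbb P(\text{the }i\text{-swaps reach }n_i)\ge16\varepsilon\,\mathbb P(\text{some swap count is reached}).
$$

So a swap count is reached with probability at most $1/8$. This covers damage, because $n_k=1$.

The expected number of ones read from $b_i$ is at most $\beta h$. So some count of ones reaches $h$ with probability at most $k\beta\le1/32$. Thus $N$ clean rounds are played with ideal probability at least $1/2$, and with keyed probability at least $1/4$.

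The expected number of $t\le N$ with $b(t)\ne0$ is at most $N/8$. Averaged over keys, at least $N/4-N/8=N/8$ rounds are therefore played with $x_0$, and some key attains this average. Since $N=\rho^k$ and $\rho>\beta h/(192\varepsilon)$, the bound follows. ∎

## V. Conclusions

For stochastic plants with restarts, a recurring policy of a secret finite-state supervisor withstands outsiders exactly when it has a decoy. One attacker exploits all other recurring policies at an arbitrarily small risk, without a log. If every controllable event is observable and attackable, secrecy gives a reversible supervisor no lasting protection. For bounded rounds the criterion is decidable, and the rank gives both upper and lower bounds on the delay that secrecy can cause.

These results do not address plants that never restart, or the problems of sure covertness without normality raised in [1], [2]. Our attackers use unbounded memory, and the polynomial bounds count rounds, not computation. Two further questions remain open: the optimal exponent in Theorem IV.5(b), and for which plants with unbounded rounds exposure is decidable.

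## References

[1] R. Tai, L. Lin, Y. Zhu and R. Su, "Synthesis of maximally permissive covert attackers against unknown supervisors by using observations," arXiv:2106.12268, 2021.

[2] R. Tai, L. Lin, Y. Zhu and R. Su, "Synthesis of the supremal covert attacker against unknown supervisors by using observations," *IEEE Trans. Autom. Control*, vol. 68, pp. 3453–3468, 2023.

[3] L. Lin, R. Tai, Y. Zhu and R. Su, "Observation-assisted heuristic synthesis of covert attackers against unknown supervisors," arXiv:2103.11197, 2021.

[4] R. Su, "Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations," *Automatica*, vol. 94, 2018.

[5] R. Meira-Góes, E. Kang, R. H. Kwong and S. Lafortune, "Synthesis of sensor deception attacks at the supervisory layer of cyber-physical systems," *Automatica*, vol. 121, 2020.

[6] L. Lin, Y. Zhu and R. Su, "Synthesis of covert actuator attackers for free," *Discrete Event Dyn. Syst.*, vol. 30, 2020.

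[7] R. Meira-Góes, R. H. Kwong and S. Lafortune, "Synthesis of sensor deception attacks for systems modeled as probabilistic automata," *Proc. American Control Conf.*, 2019.

[8] Y. Zhu, L. Lin and R. Su, "Supervisor obfuscation against actuator enablement attack," *Proc. European Control Conf.*, 2019.

[9] R. Meira-Góes and S. Lafortune, "Moving target defense based on switched supervisory control: A new technique for mitigating sensor deception attacks," *Proc. Workshop on Discrete Event Systems*, 2020.

[10] D. Blackwell and T. S. Ferguson, "The Big Match," *Ann. Math. Statist.*, vol. 39, pp. 159–163, 1968.

[11] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, vol. 5, 2013.

[12] J.-M. Coulomb, "Absorbing games with a signalling structure," *Math. Oper. Res.*, vol. 26, 2001.

[13] I. Gilboa and D. Samet, "Bounded versus unbounded rationality: The tyranny of the weak," *Games Econ. Behav.*, vol. 1, 1989.

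[14] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[15] "Too safe to learn: Preference identification through strategic interaction," arXiv:2612.20325, 2026.

[16] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, pp. 170–174, 1952.

[17] S. Walker and N. L. Hjort, "On Bayesian consistency," *J. R. Stat. Soc. B*, vol. 63, 2001.

[18] G. Even, O. Goldreich, M. Luby, N. Nisan and B. Veličković, "Approximations of general independent distributions," *Proc. ACM Symp. Theory of Computing*, 1992.
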